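# Steering many non-interacting active particles with one uniform light: exact macroscopic limits of feedback control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ identical, non-interacting active Brownian particles with thermal noise, whose common speed is set by one spatially uniform light source. For $N\to\infty$, on lengths of order $\sqrt N$ and times of order $N$, and for speeds $o(\sqrt N)$, we determine all continuous evolutions of the particle distribution that feedback can produce. They solve a drift–diffusion equation whose drift field is arbitrary, except that its mean square is bounded by a universal multiple of the extra diffusivity. Each of them can be followed to any accuracy by delayed feedback that observes positions only, given a sufficiently bright source and a sufficiently short delay, both independent of $N$. Every other continuous evolution is exponentially unlikely, even if all orientations are known. For distributions with finite second moment, we deduce the minimal time to bring the particles to individual targets, and a sharp tolerance below which this time is at least exponential in $N$. We also show that the light removes at most $0.2945\ldots\,k_B$ of entropy per rotational relaxation time from the whole density profile. It can hold a profile exactly when thermal diffusion produces entropy no faster than this.

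## I. Introduction

A light-activated swimmer can be guided without any torque, by propelling it only when it happens to face its destination. This is photon nudging [2]. Khadem and Klapp [1] observed that the orientation, which is hard to image for small particles, can be replaced by the delayed displacement $\mathbf r(t)-\mathbf r(t-\delta)$. They computed the arrival time of one particle for a particular feedback law in a small-delay approximation. As open directions they named the navigation of ensembles and the thermodynamics of such control. The energetics of positional feedback on one trapped particle has since been studied in Ref. [3].

Ensembles are usually controlled by addressing the particles separately [4] or by projecting a pattern of light [5,6]. The scheme of Ref. [1], which modulates the intensity of a wide, defocused beam, suggests a different question. Suppose that one uniform beam covers the whole ensemble, so that all particles have the same speed at every instant. What can the timing of the light achieve on its own, and is anything lost by observing only positions?

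It is known that one signal can act usefully on many units. Robots receiving identical commands can be brought to separate goals if they turn by different amounts [7]. Stochastic cooling of particle beams balances a coherent correction against incoherent heating [8]. Collective ratchets exploit fluctuations through one global switch, with or without delay [9]. The closest mathematical result known to us is that of Fiedler, Jackson, Lacker and Niles-Weed [10]. They choose one sign per step for a sequence of random vectors and obtain, in the limit, a control problem for Brownian motion with a constrained drift. There the vectors are visible and independent, and the control has fixed modulus. Here the orientations are hidden and persistent, and the speed has a variable size but only one sign.

The purpose of this paper is to answer the question exactly for non-interacting particles in the diffusive limit $N\to\infty$. The mechanism is that of stochastic cooling. Assign a desired direction to each particle. The sum of the headings projected on these directions fluctuates by $\sqrt N$, and a pulse of light during a favourable fluctuation produces net progress. The same pulse also scatters the particles. We find the best possible exchange rate between the two effects, over all causal strategies with speeds $o(\sqrt N)$, and prove that it is the only constraint (Theorem 1). It is governed by the number

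$$\gamma=\max_{y>0}\frac{y\,\varphi(y)}{\Phi(y)}=0.2945\ldots, \tag{1}$$

where $\varphi$ and $\Phi$ are the standard normal density and distribution function.

We give two applications, both for distributions with finite second moment. The first is navigation to individual targets in $n$ dimensions (Theorem 2). With translational diffusivity $D$ and rotational relaxation time $\tau_R$, the root mean squared distance to the targets has the sharp threshold $n\sqrt{ND\tau_R/\gamma}$. Above it we obtain the minimal arrival time, including its prefactor. The second application is trapping (Theorem 3). In the same limit, a number density $\psi(\mathbf r)$ can be held by uniform light if and only if

$$D\tau_R\int\frac{|\nabla\psi|^2}{\psi}\,\mathrm d\mathbf r\le\gamma . \tag{2}$$

Section II introduces the model. Section III A describes the strategy, derives coarse-grained equations and proves the main theorem. Sections III B and III C contain the applications, and section IV gives a summary.

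## II. Systems of interest and model

We have in mind a dilute suspension of light-activated colloids in a beam so wide that it exerts no trapping force. Interactions and measurement errors are neglected.

Particle $i$ has a position $\mathbf r_i\in\mathbb R^n$ and an orientation $\mathbf e_i$ on the unit sphere of $\mathbb R^d$, where $1\le n\le d$ and $d\ge2$. We regard $\mathbb R^n$ as a subspace of $\mathbb R^d$, with projection $\Pi$. The cases $(n,d)=(2,2)$ and $(2,3)$ are the two models of Ref. [1].

The orientations are independent rotational Brownian motions with diffusivity $D_R$. Taking $\tau_R=1/((d-1)D_R)$ as the unit of time, the Itô equations are

$$\mathrm d\mathbf r_i=u\,\Pi\mathbf e_i\,\mathrm dt+\sqrt{2D}\,\mathrm d\mathbf W_i,\qquad \mathrm d\mathbf e_i=-\mathbf e_i\,\mathrm dt+\mathrm d\mathbf M_i . \tag{3}$$

Here $D>0$, and the $\mathbf W_i$ are Brownian motions, independent of each other and of the orientations. The martingale $\mathbf M_i$ has covariation $\frac{2}{d-1}(\mathbb 1-\mathbf e_i\mathbf e_i^{\mathsf T})\,\mathrm dt$. The initial positions are given and the initial orientations are arbitrary.

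A *strategy* is any progressively measurable speed $u(t)\in[0,v_N]$. It may use the whole past of all positions and orientations, and independent randomness. Throughout, we assume

$$v_N/\sqrt N\to0. \tag{4}$$

This includes every fixed maximal speed. It says that the persistence length is small on the scale of the cloud.

We set $\epsilon=N^{-1/2}$ and use the macroscopic variables $x_i=\epsilon\mathbf r_i$ and $T=t/N$. Each particle may carry a constant label $z_i$ in a fixed Euclidean space, for example its target. The empirical distribution is defined by

$$\mu^N_T(f)=\frac1N\sum_i f\big(x_i(NT),z_i\big).$$

The operators $\nabla$ and $\Delta$ act on $x$. We write $\operatorname{dist}$ for the bounded Lipschitz distance, which metrizes weak convergence. Given a horizon $T_*$ and times $0\le T_1\le T_2\le T_*$, we write $[F]=F(T_2)-F(T_1)$. Time integrals without limits run over $[T_1,T_2]$, or over $[NT_1,NT_2]$ in the variable $t$.

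**Definition.** A weakly continuous path of probability measures $(\mu_T)_{0\le T\le T_*}$ is *admissible* if there are a continuous nondecreasing function $\mathcal A$ with $\mathcal A(0)=0$, and a Borel field $b_T(x,z)\in\mathbb R^n$, with the following two properties. First, for all $f\in C_c^\infty$ and all $T_1\le T_2$,

$$[\mu(f)]=\int\mu_T(\Delta f)\,\mathrm d\theta+\int\mu_T(b_T\cdot\nabla f)\,\mathrm dT,\qquad \theta(T)=DT+\mathcal A(T). \tag{5}$$

Second, with $A=\mathcal A'$,

$$\mu_T(|b_T|^2)\le4\gamma A(T)\quad\text{for almost every }T. \tag{6}$$

For absolutely continuous $\mathcal A$, eqn. (5) reads $\partial_T\mu+\nabla\cdot(b\mu)=(D+A)\Delta\mu$. Thus $A$ is the extra diffusivity caused by the light.

## III. Delayed feedback control

### A. Evolutions that one light can produce

#### 1. Strategy of control

We apply the delayed displacement of Ref. [1] to one collective coordinate. Given weights $g_i\in\mathbb R^n$, let

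$$\zeta(t)=\sqrt{d/N}\,\sum_i g_i\cdot\mathbf r_i(t).$$

Time is divided into frames of length $\delta$, grouped into cycles of fixed duration $t_c$. A *rule* repeats the following procedure in every cycle.

- In certain prescribed frames, called flashes, the speed has a fixed value $u_0$. At the end $t$ of a flash, the controller records $\zeta(t)-\zeta(t-\delta)$.
- In every other frame the speed is constant. Its value is a bounded, nonnegative, Lipschitz function of the records made earlier in the same cycle.

A *delayed feedback strategy* consists of finitely many stages. Each stage runs one rule, with weights chosen from the labels and the positions observed up to its start. The number of stages, the rules, the delay $\delta$ and hence the maximal speed do not depend on $N$. No orientation is ever measured.

**Theorem 1.** *Assume eqns. (3) and (4). Let $(\mu_T)_{T\le T_*}$ be a deterministic, weakly continuous path of probability measures, and let $\mu_0^N\to\mu_0$. Denote by $E_\eta$ the event $\sup_{T\le T_*}\operatorname{dist}(\mu_T^N,\mu_T)\le\eta$.*

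*(i) If the path is admissible, then for every $\eta>0$ there is a delayed feedback strategy with $\mathbb P(E_\eta)\to1$. Its maximal speed and its delay depend on the path and on $\eta$, but not on $N$.*

*(ii) If the path is not admissible, there are $\eta,c>0$ such that, for all large $N$, every strategy has $\mathbb P(E_\eta)\le e^{-cN}$.*

#### 2. Coarse-grained equations of motion

We first eliminate the orientations for an arbitrary strategy. A *test function* is a bounded continuous $f(x,z)$ with bounded continuous $x$-derivatives up to order four. We write $f_i=f(x_i,z_i)$ and define

$$Y_t=\int_0^te^{-(t-s)}u_s\,\mathrm ds,\qquad \mathcal A^N(T)=\frac1{dN}\int_0^{NT}uY\,\mathrm dt,\qquad\theta^N=DT+\mathcal A^N,$$

$$Z^f_t=\epsilon\sum_i\int_0^te^{-(t-s)}\,\nabla f_i(s)\cdot\mathrm d\mathbf M_i(s).$$

The symbol $o_*(1)$ denotes an error with the following property. For every $\eta>0$ there are $c,N_0>0$ such that, for $N\ge N_0$ and with probability at least $1-e^{-cN}$, its modulus is at most $\eta$ at all times considered. The constants $c$ and $N_0$ are independent of the strategy and of the initial state, as are all constants $C$ in Lemmas 1 and 2.

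We use one elementary fact. If $K$ is a continuous martingale with $\mathrm d\langle K\rangle\le(C/N)\,\mathrm dt$, and $\lambda>0$, then

$$\int_0^te^{-\lambda(t-s)}\,\mathrm dK_s=o_*(1)\qquad(t\le NT_*). \tag{7}$$

Indeed, by the exponential martingale inequality, the oscillation of $K$ is at most $\eta$ on each of the $O(N)$ unit intervals, outside an event of exponentially small probability. Integration by parts and a geometric sum give eqn. (7). Below, $K$ denotes any such martingale.

**Lemma 1.** *For every test function $f$, uniformly in $T_1\le T_2\le T_*$,*

$$[\mu^N(f)]=\int\mu^N_T(\Delta f)\,\mathrm d\theta^N+\frac1N\int uZ^f\,\mathrm dt+o_*(1)\big(1+[\mathcal A^N]\big).$$

*Proof.* Let $\Gamma(x,z)$ be a bounded matrix function with two bounded $x$-derivatives, and put

$$Q^\Gamma=\frac1N\sum_i\big(\mathbf e_i^{\mathsf T}\Gamma_i\mathbf e_i-\operatorname{tr}\Gamma_i/d\big).$$

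The matrix $\mathbf e\mathbf e^{\mathsf T}-\mathbb 1/d$ relaxes at rate $2d/(d-1)>2$. Itô's formula gives

$$\mathrm dQ^\Gamma=-\tfrac{2d}{d-1}Q^\Gamma\,\mathrm dt+O(\epsilon v_N+\epsilon^2)\,\mathrm dt+\mathrm dK.$$

By eqns. (4) and (7),

$$|Q^\Gamma_t|\le Ce^{-2t}+o_*(1). \tag{8}$$

Next let $U=\epsilon\sum_i\nabla f_i\cdot\mathbf e_i$ and $q=\mu^N(\Delta f)/d$. Then

$$\mathrm d\mu^N(f)=N^{-1}\big(uU+D\,\mu^N(\Delta f)\big)\,\mathrm dt+\epsilon\,\mathrm dK. \tag{9}$$

The last term has total quadratic variation $O(1/N)$, so it contributes $o_*(1)$. Moreover,

$$\mathrm dU=-U\,\mathrm dt+\epsilon\sum_i\nabla f_i\cdot\mathrm d\mathbf M_i+u\big(q+Q^{\nabla^2f}\big)\mathrm dt+O(\epsilon)\,\mathrm dt+\mathrm dK .$$

Since $\dot Y=u-Y$, the remainder $R=U-Z^f-qY$ obeys

$$\mathrm dR=-R\,\mathrm dt+uQ^{\nabla^2f}\mathrm dt-Y\,\mathrm dq+O(\epsilon)\,\mathrm dt+\mathrm dK .$$

Here $\mathrm dq=O(\epsilon u+\epsilon^2)\,\mathrm dt+\epsilon\,\mathrm dK$, while $\epsilon Y\le\epsilon v_N\to0$ and $|R_0|\le C\sqrt N$. Solving the linear equation and using eqns. (7) and (8), we obtain

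$$|R_t|\le C\sqrt N\,e^{-t}+o_*(1)(1+Y_t).$$

The first term contributes $O(\epsilon v_N)$ to $N^{-1}\int u|R|\,\mathrm dt$. For the second, $\dot Y=u-Y$ implies

$$\int u\,\mathrm dt\le v_N+\int(1+Y^2)\,\mathrm dt,\qquad\int Y^2\,\mathrm dt\le v_N^2+\int uY\,\mathrm dt .$$

Hence $N^{-1}\int u(1+Y)\,\mathrm dt\le C(1+[\mathcal A^N])$. Substituting $U=qY+Z^f+R$ in eqn. (9) proves the lemma. ∎

#### 3. A bound on every strategy

All steering is contained in the correlation of $u$ with $Z^f$. We bound it by the smooth-fit method of singular control [11].

Let $\alpha$ be a maximizer in eqn. (1). The function

$$\gamma\,\Phi(y)/\varphi(y)=\gamma\int_0^\infty e^{ys-s^2/2}\,\mathrm ds$$

is positive, increasing and convex, and it solves $p'=yp+\gamma$. It lies above the line $p=y$ and touches it at $\alpha$. Consequently $\gamma=1-\alpha^2$. The number $\alpha=0.8399\ldots$ is Shepp's constant from optimal stopping [12].

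Define $p(y)=\gamma\Phi(y)/\varphi(y)$ for $y\le\alpha$ and $p(y)=y$ for $y\ge\alpha$. Then $p\in C^1$ and

$$p\ge y,\qquad0<p'\le1,\qquad p'-yp=\gamma-(p^2-\alpha^2)_+ . \tag{10}$$

**Lemma 2.** *For every test function $f$ and every $k>0$, uniformly in $T_1\le T_2\le T_*$,*

$$\frac1N\int uZ^f\,\mathrm dt\le[\mathcal A^N]+\int\Big\{\gamma k+\big(\mu^N_T(|\nabla f|^2)-k\big)_+\Big\}\mathrm dT+o_*(1).$$

*Proof.* By eqn. (7), $\epsilon Z^f=o_*(1)$. A time interval of length one therefore contributes $o_*(1)$ to the left side, and we may assume that $NT_1$ is an integer.

Put $\sigma=\sqrt{k/d}$ and $y=(Z^f-Y/d)/\sigma$. Then

$$\mathrm dy=-y\,\mathrm dt-\frac{u}{d\sigma}\,\mathrm dt+\mathrm d\mathcal M,\qquad\mathrm d\langle\mathcal M\rangle=2\chi\,\mathrm dt,$$

with a martingale $\mathcal M$ and $\chi\le C$. Equation (8) with $\Gamma=\nabla f\,\nabla f^{\mathsf T}$ gives

$$\chi=\mu^N(|\nabla f|^2)/k+O(e^{-2t})+o_*(1).$$

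Let $H'=p$. Itô's formula, eqn. (10) and $u\ge0$ yield

$$\int\frac{uy}{d\sigma}\,\mathrm dt\le\int\big\{\gamma+(\chi-1)_+\big\}\mathrm dt-\int(p^2-\alpha^2)_+\,\mathrm dt+\int p\,\mathrm d\mathcal M-[H(y)] .$$

Since $|H(y)|\le C(1+y^2)$, the last term is $N\,o_*(1)$.

Fix $\kappa\in(0,1)$. The exponential martingale inequality, with a union bound over integer starting times, gives

$$\int p\,\mathrm d\mathcal M\le\kappa\int p^2\,\mathrm dt+\kappa N$$

outside an event of exponentially small probability. Also $\kappa p^2\le(p^2-\alpha^2)_++\kappa$. The two middle terms thus sum to at most $\kappa N(1+T_*)$, and $\kappa$ is arbitrary. Multiplying by $k/N=d\sigma^2/N$ gives the claim. ∎

Together, the two lemmas give

$$[\mu^N(f)]\le\int\mu^N_T(\Delta f)\,\mathrm d\theta^N+[\mathcal A^N]+\int\Big\{\gamma k+\big(\mu_T^N(|\nabla f|^2)-k\big)_+\Big\}\mathrm dT+o_*(1)\big(1+[\mathcal A^N]\big). \tag{11}$$

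*Proof of Theorem 1(ii).* Suppose that no such $\eta,c$ exist. We show that the path is admissible.

Choose a countable subset of $C_c^\infty$ that is dense in the $C^2$ norm. Enumerate the pairs $(f,k)$ with $f$ in this set and $k>0$ rational. For each $j$, eqn. (11) holds for the first $j$ pairs with $|o_*(1)|\le1/j$, except with exponentially small probability. By our supposition, this event meets $E_{1/j}$ for some strategy and some $N\ge j$. Selecting one outcome for each $j$, we obtain a deterministic sequence along which $\mu^N\to\mu$ uniformly and eqn. (11) holds with $o(1)$ in place of $o_*(1)$.

For every $T$, some $f$ in our set has $\mu_T(\Delta f)<-3$. Otherwise the $x$-marginal of $\mu_T$ would be a harmonic probability density on $\mathbb R^n$, which is impossible. By compactness, $[0,T_*]$ splits into finitely many intervals on each of which a single $f$ satisfies $\mu^N_T(\Delta f)\le-3$ for large $N$. On such an interval, eqn. (11) implies

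$$[\mathcal A^N]\le\big|[\mu^N(f)]\big|+C(T_2-T_1)+o(1).$$

A subsequence of $\mathcal A^N$ therefore converges uniformly to a continuous nondecreasing function $\mathcal A$.

Let $\Psi^f(T)=\mu_T(f)-\int_0^T\mu(\Delta f)\,\mathrm d\theta$. Pass to the limit in eqn. (11), and extend the result by density to all $f\in C_c^\infty$ and $k>0$. Subdivide $[T_1,T_2]$, and on each piece choose $k$ close to the continuous function $\mu_T(|\nabla f|^2)$. This gives

$$[\Psi^f]\le[\mathcal A]+\gamma\int\mu_T(|\nabla f|^2)\,\mathrm dT .$$

Applied to all real multiples of $f$, this inequality yields

$$[\Psi^f]^2\le4\gamma\,[\mathcal A]\int\mu_T(|\nabla f|^2)\,\mathrm dT.$$

By the Cauchy–Schwarz inequality, $\Psi^f$ is absolutely continuous, with $|\dot\Psi^f|\le2\sqrt{\gamma A}\,\|\nabla f\|_{L^2(\mu_T)}$ almost everywhere.

We recover the drift by duality, as in Ref. [13]. Consider fields $V_T=\nabla f_T$, where $f_T\in C_c^\infty$ is a step function of $T$. The linear functional $V\mapsto\int_0^{T_*}\dot\Psi^{f_T}\,\mathrm dT$ is bounded by

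$$\int_0^{T_*}2\sqrt{\gamma A}\,\|V_T\|_{L^2(\mu_T)}\,\mathrm dT .$$

By the Riesz theorem it is represented by some $b$ in the closure of these fields in $L^2(\mu_T\,\mathrm dT)$. This proves eqn. (5). Taking $V$ to be $b$ restricted to an arbitrary time interval proves eqn. (6). ∎

#### 4. Attaining the bound with delayed positions

Put $Z=\sqrt{d/N}\sum_ig_i\cdot\mathbf e_i$ and $W=\epsilon\sum_ig_i\cdot\mathbf W_i$. The record of a flash is

$$\zeta(t)-\zeta(t-\delta)=u_0\int_{t-\delta}^tZ_s\,\mathrm ds+\sqrt{2dD}\,(W_t-W_{t-\delta}). \tag{12}$$

We assess a rule in a *reference model*. There, $Z$ is a stationary Ornstein–Uhlenbeck process with covariance $e^{-|t-s|}$, and $W$ is an independent standard Brownian motion. The rule has been running since time $-\infty$, and $Y$ includes this whole past. Define

$$J=\frac1{t_c}\,\mathbb E\int_0^{t_c}uZ\,\mathrm dt,\qquad A=\frac1{d\,t_c}\,\mathbb E\int_0^{t_c}uY\,\mathrm dt .$$

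**Lemma 3.** *Let $A>0$ and $0<\gamma'<\gamma$. For all sufficiently small $\delta$ of the form $2^{-l}$, there is a rule with this value of $A$ and with $J>2\sqrt{\gamma'dA}$.*

*Proof.* Suppose first that $Z$ is visible. Start from $Y_0=0$, put $y=Z-Y$, and take $u=w\mathbf 1_{\{y>\alpha\}}$. Then

$$\mathrm dy=-(y+u)\,\mathrm dt+\sqrt2\,\mathrm dB,$$

where $B$ drives $Z$. Girsanov's theorem and the monotonicity of the drift give a unique strong solution. It is ergodic, with invariant density proportional to $\exp(-y^2/2-w(y-\alpha)_+)$. Under this density,

$$\mathbb E(uy)\ge\alpha\,\mathbb Eu=-\alpha\,\mathbb Ey\longrightarrow\alpha\varphi(\alpha)/\Phi(\alpha)=\gamma\qquad(w\to\infty).$$

We can therefore choose $w$, and then an integer $t_c$, such that

$$\mathbb E\int_0^{t_c}u(Z-Y)\,\mathrm dt>\gamma't_c+w^2.$$

Restart this procedure in every cycle. Earlier cycles add at most $we^{-t}$ to $Y_t$, so the resulting values $J_0,A_0$ satisfy

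$$J_0>\gamma'+dA_0\ge2\sqrt{\gamma'dA_0},\qquad A_0>0.$$

Both $J$ and $A$ are continuous under changes of $u$ that are small in $\mathbb E\int_0^{t_c}|\cdot|\,\mathrm dt$, provided $\int_0^{t_c}u\,\mathrm dt$ stays bounded by a constant. By the density of simple adapted processes, we may thus keep the strict inequalities and assume that $u$ is constant on each interval of a dyadic grid. We may also assume that its value there is a $[0,w]$-valued Lipschitz function of $Z$ at finitely many strictly earlier dyadic times $s_j$ of the cycle.

Now make each frame $[s_j,s_j+\delta)$ a flash with $u_0=\delta^{-3/4}$. By eqn. (12), its record divided by $\delta^{1/4}$ tends to $Z(s_j)$ in mean square, since the thermal error is of order $\delta^{1/4}$. Use this estimate in place of $Z(s_j)$, and multiply the speed outside the flashes by $\lambda\ge0$.

Each flash adds only $\delta^{1/4}$ to $\int u\,\mathrm dt$. Hence $(J,A)\to(\lambda J_0,\lambda^2A_0)$ as $\delta\to0$, locally uniformly in $\lambda$. Since $A$ is continuous in $\lambda$, we can choose $\lambda$ to give the prescribed value. ∎

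The next lemma shows that a rule acting on the single coordinate $\zeta$ gives every group of particles its own velocity.

**Lemma 4.** *Let the weights take values in a fixed finite set, and include them in the labels. Suppose that $\mu^N_0$ converges to the law of $(X,z,g)$, with $\mathbb E|g|^2=1$. Under a rule with values $(J,A)$, the measure $\mu^N_T$ converges to the law of*

$$\Big(X+\frac{J}{\sqrt d}\,g\,T+\sqrt{2(D+A)}\,B_T,\ z,\ g\Big),$$

*where $B$ is an independent Brownian motion. The convergence is in probability, uniformly in $T\le T_*$. Moreover, $\mathbb E|x_i(NT)-x_i(0)|^4$ is bounded uniformly in $i$, $N$ and $T\le T_*$.*

*Proof.* We claim that, for every test function $f$,

$$\frac1N\int_0^{NT}\Big\{\Big(\frac{uY}d-A\Big)\mu^N(\Delta f)+uZ^f-\frac J{\sqrt d}\,\mu^N(g\cdot\nabla f)\Big\}\mathrm dt\to0 \tag{13}$$

in probability, uniformly in $T$. The integrand has bounded second moments. By the Cauchy–Schwarz inequality, it is therefore enough to treat a fixed $T$.

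Let $\Lambda=(\ln N)^2$. Consider a cycle starting at $t_0\ge\Lambda$, and put $t_-=t_0-\Lambda$ and $c_i=\nabla f_i(t_-)$. From $t_-$ to the end of the cycle, each $x_i$ moves by $O(\epsilon\Lambda)$ in $L^2$. We may thus freeze both empirical averages in eqn. (13) at time $t_-$. By the Itô isometry, we may also replace $Z^f_t$ during the cycle by

$$Z^c_t=\epsilon\sum_ic_i\cdot\mathbf e_i(t),$$

with an $L^2$ error $O(\sqrt Ne^{-\Lambda}+\epsilon\Lambda)$.

Condition on the past at $t_-$. From time $t_-+\Lambda/2$ on, the orientations can be coupled to independent stationary ones. The failure probability is $O(Ne^{-\Lambda/2})$, which is smaller than any power of $1/N$. For stationary orientations, $\mathbb E\,\mathbf e(t)\mathbf e(s)^{\mathsf T}=e^{-|t-s|}\mathbb 1/d$, so

$$\mathbb E(Z^c_tZ_s)=e^{-|t-s|}\,\frac1{\sqrt d\,N}\sum_ic_i\cdot g_i .$$

The Lindeberg central limit theorem applies jointly to $Z^c_t$ and any fixed number of records, uniformly over bounded coefficients $c_i$. The speed is a bounded Lipschitz function of the records. Gaussian regression on the records then shows that the conditional mean of $uZ^c$, averaged over the cycle, is

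$$\frac{J}{\sqrt d\,N}\sum_ic_i\cdot g_i+o(1).$$

In the same way, the conditional mean of $uY/d$ averages to $A+o(1)$. Here we use that $Y$ depends, up to an arbitrarily small error, only on the records of a fixed number of cycles.

The contribution of each cycle to the integral in eqn. (13) thus has a conditional mean that tends to zero in $L^1$, uniformly over cycles. After these means are subtracted, contributions more than $\Lambda+t_c$ apart are orthogonal, so their sum is $O(\sqrt{N\Lambda})$ in $L^2$. The first $O(\Lambda)$ cycles are negligible. This proves eqn. (13).

Since $\mathcal A^N$ is bounded, Lemma 1 now gives

$$[\mu^N(f)]=\int\mu_T^N\Big((D+A)\Delta f+\frac J{\sqrt d}\,g\cdot\nabla f\Big)\mathrm dT+o(1)$$

in probability. The functions $e^{i\xi\cdot x+i\xi'\cdot z}\mathbf 1_{\{g=g_0\}}$ are eigenfunctions of the operator on the right. Gronwall's inequality gives convergence of the characteristic functions, uniformly in $T$, and hence the first assertion.

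For the moment bound, let $u^{(i)}$ be the speed computed after deleting the contribution of $\mathbf e_i$ from the records (12). Given the initial state, $u^{(i)}$ is independent of $\mathbf e_i$, and $|u-u^{(i)}|\le C\epsilon$. Hence $\epsilon\int_0^{NT}(u-u^{(i)})\mathbf e_i\,\mathrm dt$ is bounded. Given $u^{(i)}$, the integral $\int_0^{NT}u^{(i)}\mathbf e_i\,\mathrm dt$ is $O(1)$ plus the integral of a bounded deterministic function against $\mathrm d\mathbf M_i$. Its fourth moment is $O(N^2)$ by the Burkholder inequality. The thermal displacement obeys the same bound. ∎

*Proof of Theorem 1(i).* We use the superposition principle [14, Theorem 2.5]. It states that a weakly continuous probability solution of a Fokker–Planck equation, whose Borel coefficients are integrable against the solution in space and time, consists of the marginals of a solution of the associated martingale problem.

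The function $\theta$ has a Lipschitz inverse. In the time variable $\theta$, eqn. (5) has unit diffusivity and the integrable drift $b\,\mathrm dT/\mathrm d\theta$. There is therefore a process $(X_T,z)$ with law $\mu_T$ such that

$$X_T=X_0+\int_0^T\beta_{T'}\,\mathrm dT'+\sqrt2\,B_{\theta(T)},\qquad\mathbb E|\beta_T|^2\le4\gamma A(T). \tag{14}$$

Take a dyadic grid $T_j=jh$ in $[0,T_*]$, and let $A_j=(\mathcal A(T_{j+1})-\mathcal A(T_j))/h$. Let $\beta_j$ be the conditional expectation, given the past at $T_j$, of the average of $\beta$ over $[T_j,T_{j+1}]$. By Jensen's inequality, $\|\beta_j\|^2:=\mathbb E|\beta_j|^2\le4\gamma A_j$.

The step process $(\beta_j)$ is the orthogonal projection of $\beta$ on the simple adapted processes of the grid, so it converges to $\beta$ in $L^2$ as $h\to0$. After an arbitrarily small further change, each $\beta_j$ takes finitely many values, and $0<\|\beta_j\|^2<4\gamma A_j$ whenever $A_j>0$. The variables

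$$X'_j=X_0+h\sum_{l<j}\beta_l+\sqrt2\,B_{\theta(T_j)}$$

then approximate $X_{T_j}$ in $L^2$, uniformly in $j$.

We construct the strategy inductively, so that $\mu^N_{T_j}$ converges in probability to the law of $(X'_j,z)$. If $A_j=0$, the light stays off until $T_{j+1}$.

Otherwise put $g=\beta_j/\|\beta_j\|$. Fix $N$ points whose empirical distribution converges to the law of $(X'_j,z,g)$, with third components among the values of $g$. At time $T_j$, match these points to the particles so as to minimize the sum of the distances in $(x,z)$, each truncated at one. Give each particle the weight of its partner. The empirical distribution including the weights then converges in probability to the law of $(X'_j,z,g)$.

By Lemma 3 there is a rule with $A=A_j$ and $J/\sqrt d>\|\beta_j\|$. One delay $\delta$ serves for all $j$. Run this rule alternately with the weights $g_i$ and $-g_i$, using the plus sign for a fraction $\frac12(1+\sqrt d\,\|\beta_j\|/J)$ of the time. Switching times are rounded to whole frames. Lemma 4 holds for all convergent sequences of initial states, so it applies conditionally at each switch. The total drift is $h\beta_j$, and the independent Gaussian increment has variance $2(D+A_j)h$ per coordinate. This completes the induction.

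With sufficiently many alternations, the limiting law moves between $T_j$ and $T_{j+1}$ by at most

$$h+h\|\beta_j\|+\sqrt{2n(D+A_j)h}.$$

This tends to zero uniformly in $j$ because $\mathcal A$ is continuous. A sufficiently small $h$ therefore gives $\mathbb P(E_\eta)\to1$. ∎

#### 5. Role of rotational noise

The dimension $d$ of the rotational motion does not appear in eqns. (5) and (6). It enters only through the time unit $\tau_R$. For the fixed feedback law of Ref. [1], three-dimensional rotation lengthens the journey by one half. For the optimally controlled ensemble there is no such loss at equal $\tau_R$. Rotational noise supplies the fluctuations that the controller selects, so faster rotation permits faster control.

### B. Navigation to individual targets: arrival time

Let $z_i\in\mathbb R^n$ be the rescaled target of particle $i$. For a tolerance $\rho>0$, let $\tau_{\rm arr}$ be the first time $t$ at which $\mu^N_{t/N}(|x-z|^2)\le\rho^2$. At that time the physical root mean squared distance to the targets is at most $\sqrt N\rho$. Put

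$$\rho_c=n\sqrt{D/\gamma}.$$

**Theorem 2.** *Assume eqns. (3) and (4), that $\mu_0^N\to\mu_0$, and that $\mu^N_0(|x-z|^2)\to\mu_0(|x-z|^2)=L^2<\infty$.*

*(i) Let $\rho_c<\rho<L$ and $\eta>0$, and put*

$$T_{\rm arr}=\frac n{2\gamma}\,\ln\frac{L^2-\rho_c^2}{\rho^2-\rho_c^2}. \tag{15}$$

*For some $c>0$ and all large $N$, every strategy has $\tau_{\rm arr}\ge(T_{\rm arr}-\eta)N$ with probability at least $1-e^{-cN}$. Some delayed feedback strategy has $\tau_{\rm arr}\le(T_{\rm arr}+\eta)N$ with probability tending to one.*

*(ii) Let $\rho<\min(\rho_c,L)$. For some $c>0$ and all large $N$, every strategy has $\tau_{\rm arr}\ge e^{cN}$ with probability at least $1-e^{-cN}$.*

*Proof.* Translating each particle, we may assume $z_i=0$. Let $\omega$ be smooth, concave and nondecreasing, with $\omega(s)=s$ on $[0,1]$ and $\omega$ constant on $[2,\infty)$. The test function $f=\ell\,\omega(|x|^2/\ell)$ satisfies

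$$f\le|x|^2,\qquad|\nabla f|^2\le4f,\qquad\Delta f\ge2n-Cf/\ell ,$$

with $C$ independent of $\ell$.

Write $F(T)=\mu_T^N(f)$. Fix $0<n'<n$, and take $\ell$ so large that $2n-CL^2/\ell>2n'$. For a fixed level $0<m\le L^2$, apply eqn. (11) to $-f/(2n')$ with $k=m/n'^2$. On an interval where $F\le m$, the term containing $\Delta f$ absorbs all terms in $[\mathcal A^N]$, including the error. Hence, simultaneously on all such intervals,

$$F(T_1)-F(T_2)\le\frac{2\gamma}{n'}\Big(m-\frac{n'^2D}\gamma\Big)(T_2-T_1)+o_*(1). \tag{16}$$

For the lower bound in (i), fix levels $L^2>m_0>\dots>m_l=\rho^2$. For large $\ell$ and $N$ we have $F(0)>m_0$. Suppose that arrival occurs before time $NT_{\rm arr}$. Applying eqn. (16) between the last visits of $F$ to consecutive levels before arrival gives

$$\frac{\tau_{\rm arr}}N\ge\frac{n'}{2\gamma}\sum_{j<l}\frac{m_j-m_{j+1}}{m_j-n'^2D/\gamma}-o_*(1).$$

This Riemann sum is arbitrarily close to $T_{\rm arr}$ when $n'$ is close to $n$ and the levels subdivide $[\rho^2,L^2]$ finely.

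For (ii), choose $n'$, $m$ and $\ell$ with $\rho^2<m<\min(n'^2D/\gamma,L^2)$ and $F(0)>m$ for large $N$. Equation (16) is uniform in the initial state. By a union bound, it holds with a prescribed small error on all windows $[j,j+2]$ with integer $j\le e^{cN}$, with probability at least $1-e^{-cN}$, if $c$ is small.

On this event, consider $F$ between its last visit to $m$ and a supposed arrival before time $e^{cN}$. It increases over each full unit of $T$, and it decreases by less than $m-\rho^2$ over the remaining fraction. It therefore cannot reach $\rho^2$.

For the upper bound in (i), put

$$m(T)=\rho_c^2+(L^2-\rho_c^2)e^{-2\gamma T/n},\qquad A=\frac{\gamma\,m(T)}{n^2},\qquad b=-\frac{2\gamma}n\,x .$$

The solution of $\mathrm dX=b\,\mathrm dT+\sqrt{2(D+A)}\,\mathrm dB$ started from $\mu_0$ has $\mathbb E|X_T|^2=m(T)$. Its law is admissible, with equality in eqn. (6).

At $T_*=T_{\rm arr}+\eta$ we have $m(T_*)<\rho^2$. The construction in Theorem 1(i) approximates $X_{T_*}$ in $L^2$, so the limit of $\mu^N_{T_*}$ can be given a second moment below $\rho^2$. The hypothesis on $\mu^N_0$ and the fourth-moment bound of Lemma 4 provide uniform integrability of $|x|^2$. Hence the empirical second moment also converges in probability. ∎

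For a sphere of radius $a$ with bulk Stokes friction and $d=3$, one has $D\tau_R=2a^2/3$. For motion in a plane, the threshold distance is then about $3.0\,a\sqrt N$.

### C. Trapping and entropy

We now omit the labels. Let $S(\mu)=-\int\mu\ln\mu\,\mathrm dx$ be the entropy, and let $I(\mu)=4\int|\nabla\sqrt\mu|^2\,\mathrm dx$ be the Fisher information. We set $I=\infty$ unless $\mu$ has a density with $\sqrt\mu\in H^1$.

**Theorem 3.** *Let $\mu_0$ and $\mu$ be probability measures on $\mathbb R^n$ with finite second moments.*

*(i) If $S(\mu_0)$ is finite, every admissible path starting at $\mu_0$ satisfies*

$$S(\mu_T)-S(\mu_0)\ge\int_0^T\big(D\,I(\mu_{T'})-\gamma\big)\,\mathrm dT'. \tag{17}$$

*(ii) The constant path $\mu_T=\mu$ is admissible if and only if $D\,I(\mu)\le\gamma$.*

*(iii) If $D\,I(\mu)<\gamma$, an admissible path leads from $\mu_0$ to $\mu$ in finite time. On its final part, $\mathrm dS/\mathrm dT=DI-\gamma$, so the constant in eqn. (17) is sharp.*

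*Proof.* Let $G_s$ be the heat kernel with variance $2s$ per coordinate. By Jensen's inequality, the path $\mu^s_T=\mu_T*G_s$ is admissible with the same $\mathcal A$ and with drift $b^s=((b\mu)*G_s)/\mu^s$. It has $I(\mu^s_T)\le n/(2s)$, and its second moments are finite by eqn. (14). In the time variable $\theta$, it solves a continuity equation with the square-integrable velocity

$$w=b^s\,\mathrm dT/\mathrm d\theta-\nabla\ln\mu^s.$$

For a curve with finite second moments, square-integrable velocity and bounded Fisher information, the chain rule [15, Theorem 8.3.1 and sections 10.1.2, 10.4] states that $S$ is absolutely continuous, with $\mathrm dS/\mathrm d\theta=-\mu^s(w\cdot\nabla\ln\mu^s)$. Writing $I=I(\mu^s_T)$ and using eqn. (6), we find

$$[S(\mu^s)]\ge\int\Big\{(D+A)I-2\sqrt{\gamma AI}\Big\}\mathrm dT\ge\int(DI-\gamma)\,\mathrm dT .$$

Now let $s\to0$. The entropies converge, because convolution increases $S$ and $S$ is upper semicontinuous under convergence with second moments. Since $I$ is lower semicontinuous, Fatou's lemma proves (i).

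For a constant path, the same inequality gives $DI(\mu^s)\le\gamma$ and hence $DI(\mu)\le\gamma$. Conversely, under this condition the choice $A=D$, $b=2D\nabla\ln\mu$ satisfies eqns. (5) and (6). This proves (ii).

For (iii), choose $s_0$ with $Dn/(2s_0)<\gamma$ and proceed in three steps.

1. Keep the light off until $\mu_0$ has become $\mu_0*G_{s_0}$.
2. Take $X_0\sim\mu_0$ and $X_1\sim\mu$. Let $\nu_T$ be the law of the linear interpolation between them over a time $T_0$, convolved with $G_{s_0}$. This path solves a continuity equation with a velocity $w$ of $L^2(\nu_T)$ norm $O(1/T_0)$. For large $T_0$ it is admissible with $A=D$ and $b=w+2D\nabla\ln\nu_T$. It ends at $\mu*G_{s_0}$.
3. Run the heat flow backwards. Follow $\mu*G_{s(T)}$ with
$$A=\frac{\gamma}{I(\mu*G_s)},\qquad b=2A\,\nabla\ln(\mu*G_s),\qquad\dot s=D-A .$$

In the last step, eqn. (5) holds and eqn. (6) is an equality. Since $A\ge\gamma/I(\mu)>D$, the value $s=0$ is reached in finite time. Along the way, $\dot S=(D-A)I=DI-\gamma$. ∎

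In physical variables, $I(\mu)=\int|\nabla\psi|^2/\psi\,\mathrm d\mathbf r$ for the number density $\psi$, so part (ii) is eqn. (2). The entropy of the whole profile is $Nk_BS$ up to a constant, and physical time is $N\tau_RT$. The factors of $N$ cancel in eqn. (17). The light can thus offset the entropy produced by thermal diffusion by at most $\gamma k_B$, about $0.425$ bits, per rotational relaxation time.

## IV. Summary

We have characterized the continuous macroscopic evolutions that one uniform light can impose on a large ensemble of non-interacting active Brownian particles, for speeds $o(\sqrt N)$. The only constraint is eqn. (6), which ties the mean squared drift to the extra diffusivity. It determines the minimal arrival time, the attainable accuracy, the profiles that can be held, and the maximal rate of entropy removal.

Delayed displacements suffice to approach all of these limits. With a sufficiently bright source and a sufficiently fast camera, knowledge of the orientations brings no macroscopic advantage. This justifies, for ensembles, the substitution proposed in Ref. [1], although our rules combine several delayed displacements per cycle.

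Several questions remain open. We have not determined the optimum at a prescribed brightness and delay, nor the size of the finite-$N$ corrections. Our entropy bound concerns the density profile and does not count the heat dissipated by propulsion. Finally, in two dimensions our scaling keeps the number density fixed, so it would be particularly interesting to learn how collisions modify eqn. (2).
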